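# Exceptional inputs of very deep Gaussian process regression networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep Gaussian process regression network multiplies $L$ independent $D\times D$ matrices whose entries are Gaussian processes on $\mathbb R^d$. At any fixed input, the product collapses onto one direction. We ask how many directions survive at the best input. For independent, noise-free, stationary entries with $C^1$ paths and a non-degenerate gradient, the answer is set by the input dimension. A fixed cube contains inputs at which $k$ consecutive singular values agree up to a factor $e^{o(L)}$ if and only if $d\ge k(k-1)/2$. Below this threshold they are exponentially spread, uniformly over the cube. At or above it, the inputs at which they agree along a subsequence of depths form a dense set of Hausdorff dimension $d-k(k-1)/2$. The costs of disjoint groups of singular values add. For $D\ge2$, we also show that the output direction of the infinitely deep network is nowhere continuous.

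---

Duvenaud et al. (2014) showed that the Jacobian of a deep Gaussian process (GP) is a product of independent Gaussian matrices, and observed that its largest singular value comes to dominate the others. They also defined a second model, the *deep GP regression network*, which multiplies matrix-valued GPs instead of composing functions. They suggested that it could be analyzed in a similar way.

At a single input it can, since the matrix is again a Gaussian product. But a draw from the prior is defined at uncountably many inputs, and an event of probability zero at each of them may still occur at some. Does the pathology hold everywhere? If not, how many degrees of freedom can one recover by choosing the input after seeing the network?

We find an exact rule, for the smooth stationary priors defined below. Call singular values *tied* if their ratio is subexponential in the depth. Then **each tied pair costs one input dimension**. A network of width $D$ with $d$ inputs therefore keeps
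$$\min\Big\{D,\ \Big\lfloor \tfrac{1+\sqrt{1+8d}}{2}\Big\rfloor\Big\}$$
leading directions at its best inputs in a fixed cube. One input can keep two directions, three inputs can keep three, and 784 inputs can keep forty.

The closest earlier results concern one-parameter families of random products (Gorodetski and Kleptsyn, 2021; Goldsheid and Sodin, 2024), and show that two singular values can tie at exceptional parameters. The rule proved here covers every width, every number of parameters and every pattern of ties.

## 1 Relating deep regression networks to random matrix products

This section defines the model and the quantity we study.

### 1.1 Definition of deep regression networks

Let $g$ be a centered stationary GP on $\mathbb R^d$ with unit variance and $C^1$ sample paths, such that $\nabla g(0)$ has nonsingular covariance. The squared-exp kernel is an example. Fix $D\ge2$. Let the $D\times D$ matrices $W_1,W_2,\dots$ and the vector $f$ have entries that are independent copies of $g$. The network of depth $L$ is
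$$y(x)=M_L(x)f(x),\qquad M_L(x)=W_L(x)\cdots W_1(x).$$
This is the model of Duvenaud et al., which extends that of Wilson et al. (2012), with the white-noise term omitted.

### 1.2 Ties between singular values

Write $s_1\ge\dots\ge s_D$ for singular values. Split $\{1,\dots,D\}$ into groups of consecutive indices, with sizes $k_1,k_2,\dots$ not all equal to one, and set
$$m=\sum_a \frac{k_a(k_a-1)}2 .$$
The *spread* of a matrix is the largest value of $\log(s_i/s_j)$ over $i<j$ in the same group. It is $+\infty$ if such an $s_j$ vanishes. The *exceptional set* is
$$\mathcal E=\Big\{x:\ \liminf_{L\to\infty}L^{-1}\operatorname{spread}M_L(x)=0\Big\}.$$
Keeping $k$ leading directions corresponds to the sizes $k,1,\dots,1$.

### 1.3 Notation

Let $\Delta_j(A)$ be the leading principal $j\times j$ minor of $A$. If none of these vanishes, we write $A=A^-A^0A^+$ for the factorization into lower unitriangular, diagonal and upper unitriangular matrices. Here $A^0_{jj}=\Delta_j/\Delta_{j-1}$, and each nontrivial entry of $A^\pm$ is a $j\times j$ minor divided by $\Delta_j$, for some $j$.

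The matrix of all $j\times j$ minors is $\wedge^jA$. Its norm is $s_1\cdots s_j$. We abbreviate $e_1\wedge\dots\wedge e_j$ to $\mathbf e$.

Constants $c,C>0$ never depend on the number of layers. A probability is *negligible* if it is $O(L^{-a})$ for every $a$. Suprema of continuous GPs have Gaussian tails. So for a cube $K$, except with negligible probability,
$$\|W_t(x)\|+\|\nabla W_t(x)\|\le\log L\qquad\text{for all }t\le L,\ x\in K. \tag{1}$$

## 2 Characterizing the network near one input

We first recall what happens at a fixed input, and then show that this behavior persists on a small neighborhood.

### 2.1 Products of Gaussian matrices

The Lyapunov exponents $\lambda_j=\mathbb E\log\chi_{D-j+1}$ are strictly decreasing in $j$ (Newman, 1986). The following facts are standard.

**Lemma 2.1.** *Let $G$ be a product of $n$ independent standard Gaussian matrices.*

*(a) The laws of $G^-$ and of $G^+$ do not depend on $n$. They charge every neighborhood of $I$, and $\mathbb P(\|G^\pm\|>R)\le C/R$.*

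*(b) For $0<\delta\le1$, with probability at least $1-Ce^{-c\delta^2n}$, both $\log s_j(G)$ and $\log|G^0_{jj}|$ lie within $\delta n$ of $n\lambda_j$ for all $j$. The constants depend only on $D$.*

*Proof.* Write $G=WG'$, where $W$ is the last factor, and take a QR decomposition $G'=QR$. Then $WQ$ is standard Gaussian and $G^-=(WQ)^-$, whose nontrivial entries are standard Cauchy. Transposing treats $G^+$.

By successive QR decompositions, each column of $\wedge^jG$ has the length of a product of independent variables, with $n$ copies of each of $\chi_D,\dots,\chi_{D-j+1}$. The longest column is comparable to $\|\wedge^jG\|$. Also, $|\Delta_j(G)|$ is $|\wedge^jG'\mathbf e|$ times an independent $j\times j$ Gaussian determinant in absolute value. Bernstein's inequality for the logarithms gives (b). ∎

### 2.2 Distance to algebraic sets

**Lemma 2.2.** *Let $Z\subset\mathbb R^p$ be the common zero set of finitely many polynomials of degree at most $n$, with $\dim Z\le p-m$ and $1\le m\le p$. A standard Gaussian vector $\xi$ satisfies*
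$$\mathbb P(\operatorname{dist}(\xi,Z)\le\rho)\le C_m(pn\rho)^m .$$

*Proof.* Basu and Lerario (2023, Theorem 1.1) prove that, for a uniform point in a ball of radius $R$, this probability is at most
$$4\,(4pn\rho/R)^m\,\big(1+(4n+1)\rho/R\big)^{p-m}.$$
No smoothness of $Z$ is required. The probability is therefore at most $4e(5pn\rho/R)^m$, this being trivial when $5pn\rho>R$. A standard Gaussian vector is uniform in a ball of random radius $\chi_{p+2}$, and $\mathbb E\chi_{p+2}^{-m}\le\mathbb E\chi_{m+2}^{-m}<\infty$. ∎

**Lemma 2.3.** *Let $P$ be a minor of a product of $n$ matrices, viewed as a polynomial on $\mathbb R^{nD^2}$. With probability at least $1-Cn^2/T$, we have $|\nabla P|<T|P|$ throughout the ball of radius $1/T$ about a standard Gaussian point.*

*Proof.* $P$ is affine in each coordinate, so $\mathbb P(|\partial_iP|\ge t|P|)\le C/t$. By a union bound, the inequality holds at the center except with probability $Cn^{3/2}/T$. If it holds there and fails elsewhere, the ball meets the zero set of $|\nabla P|^2-T^2P^2$. This is a nonzero polynomial of degree at most $2nD$, so Lemma 2.2 applies with $m=1$. ∎

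## 3 Extending the pathology to every input

This section shows that ties need at least $m$ inputs. A product can only have tied singular values if some layers undo the distortion created by others. Such a product is very sensitive to its layers, so an exponentially small change can make it satisfy $m$ exact equations. Lemma 2.2 then bounds the probability.

### 3.1 Finding a distorted partial product

Call an invertible matrix *$h$-separated* if $s_j/s_{j+1}\ge e^h$ for all $j<D$.

**Lemma 3.1.** *There is $\gamma=\gamma(D,d)>0$ with the following property. For a cube $K$, except with negligible probability, every $x\in K$ has a stretch of consecutive layers among the first $L$ whose product is $\gamma L$-separated.*

*Proof.* Take $q$ disjoint stretches of $n=\lfloor L/q\rfloor$ layers. By Lemma 2.1 and Markov's inequality, there are $a,b,c>0$, depending only on $D$, such that the following holds at a fixed $x_0$ with probability at least $1-Ce^{-cn}$. The product $G$ of a given stretch is $2bn$-separated, $s_D(G)\ge e^{-an}$, and $\prod(1+\|W_t\|)\le e^{an}$ over the stretch.

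In that case, if $|x-x_0|\le e^{-3an}$, then (1) gives
$$\|G(x)-G(x_0)\|\le ne^{-2an}\log L\le s_D(G(x_0))/2$$
for large $L$. Hence $G(x)$ is $bn$-separated. A net of $Ce^{3adn}$ points covers $K$ at this scale, and all $q$ stretches fail at a given point with probability at most $C^qe^{-cqn}$. Choose $q>3ad/c$. ∎

**Lemma 3.2.** *Let $\Sigma$ be an $h$-separated diagonal matrix with positive decreasing entries, and let $B$ be invertible. For some $\theta\in[0,1]$, the matrix $\Sigma^\theta B$ is $(ch-C)$-separated. The constants depend only on $D$.*

*Proof.* Let $\phi_j(\theta)$ be the logarithm of the largest absolute $j\times j$ minor of $\Sigma^\theta B$. It equals $\log(s_1\cdots s_j)+O(1)$, and it is a maximum of boundedly many affine functions. So all the $\phi_j$ are affine on some common interval $J$ of length at least $c$.

At the midpoint $\theta_0$ of $J$, perform Gaussian elimination with complete pivoting, obtaining pivots $\pi_j$ in distinct rows $i_j$. The unitriangular factors have entries bounded by one, and $|\pi_{j+1}|\le2|\pi_j|$. Thus $|\pi_j|$ is comparable to $s_j$.

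Let $\psi_j(\theta)$ be the logarithm of the absolute minor on the first $j$ pivot rows and columns. On $J$, the function $\phi_j-\psi_j$ is affine and nonnegative. It is $O(1)$ at the midpoint, hence throughout $J$. Subtracting the formulas for $j$ and $j-1$ gives
$$\log s_j(\Sigma^\theta B)=\log|\pi_j|+(\theta-\theta_0)\log\Sigma_{i_ji_j}+O(1),\qquad\theta\in J.$$
These affine functions have slopes differing pairwise by at least $h$. Two consecutive ones are within $h|J|/(2D)$ of each other only on an interval of length at most $|J|/D$. The $D-1$ such intervals cannot cover $J$. ∎

### 3.2 An algebraic set of codimension m

The groups divide a matrix into blocks. Let $\mathcal N$ be the set of block lower triangular matrices with identity diagonal blocks, and $\mathcal R$ the set of upper triangular matrices. For orthogonal $P,Q$ and a permutation matrix $\Pi$, define
$$Z_L(P,Q,\Pi)=\{(W_1,\dots,W_L)\in\mathbb R^{LD^2}:\ Q^{\mathsf T}W_L\cdots W_1P\in Y\},$$
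where $Y$ is the complex Zariski closure of $\mathcal N\Pi\mathcal R$.

**Lemma 3.3.** *This set is defined by polynomials of degree at most $CL$ and has codimension at least $m$.*

*Proof.* The degree bound holds because $Y$ does not depend on $L$. For the dimension we may take $P=Q=I$ and work over $\mathbb C$, since complex dimension bounds the dimension of the real points.

Complete flags in $\mathbb C^D$ form a projective variety of dimension $N=D(D-1)/2$. Say that $W$ *sends $F$ into $F'$* if $WF_j\subset F'_j$ for all $j$. For given flags, this defines a linear space of matrices of codimension $N$.

Let $F^{(0)}$ be the standard flag and $\mathcal X$ the closure of $\mathcal N\Pi F^{(0)}$. Then $\dim\mathcal X\le\dim\mathcal N=N-m$. The matrices sending $F^{(0)}$ into some member of $\mathcal X$ form a closed set, because $\mathcal X$ is projective. This set therefore contains $Y$.

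If $BA$ sends $F$ into $F''$, there is a flag $F'$ such that $A$ sends $F$ into $F'$ and $B$ sends $F'$ into $F''$. Indeed, choose $F'_j$ inductively between $F'_{j-1}+AF_j$, which has dimension at most $j$, and the preimage of $F''_j$ under $B$, which has dimension at least $j$.

So every point of $Z_L$ admits flags $F^{(1)},\dots,F^{(L)}$, with $F^{(L)}\in\mathcal X$, such that $W_t$ sends $F^{(t-1)}$ into $F^{(t)}$. The variety of all such flags and matrices has dimension at most
$$(L-1)N+(N-m)+L(D^2-N)=LD^2-m.\qquad∎$$

Given two orthogonal matrices $V_1,V_2$, a generic orthogonal $P$ makes all leading minors of $V_1^{\mathsf T}P$ and $V_2^{\mathsf T}P$ nonzero. By compactness, $P$ can always be taken from one finite set $\mathcal O$, with these minors at least $c$ in absolute value. Let $Z_L$ be the union of the sets $Z_L(P,Q,\Pi)$ over $P,Q\in\mathcal O$ and all $\Pi$.

**Lemma 3.4.** *There is $\varepsilon=\varepsilon(D,\gamma)>0$ such that the following holds for large $L$. Suppose $W_1,\dots,W_L$ have norms at most $\log L$, some stretch has a $\gamma L$-separated product, and the full product $M$ has spread at most $\varepsilon L$. Then $(W_1,\dots,W_L)$ is within $e^{-\varepsilon L}$ of $Z_L$.*

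*Proof.* After an arbitrarily small change, which affects only constants, all layers are invertible.

*The available perturbations.* Write $M=AGB$, where $G=U_0\Sigma V_0^{\mathsf T}$ is the singular value decomposition of the stretch. By Lemma 3.2, some $B'=\Sigma^\theta V_0^{\mathsf T}B$ is $\gamma'L$-separated, with $\gamma'=\gamma'(D,\gamma)>0$. Let $B'=U\Sigma'V^{\mathsf T}$ be its singular value decomposition.

For any lower unitriangular $n$,
$$B'\,VnV^{\mathsf T}=EB',\qquad E=U\Sigma'n\Sigma'^{-1}U^{\mathsf T}=I+O(\|n\|e^{-\gamma'L}).$$
When this error is small, we have
$$\Sigma^{1-\theta}E\,\Sigma^\theta=(\Sigma^{1-\theta}E^-\Sigma^{\theta-1})\;\Sigma\;E^0(\Sigma^{-\theta}E^+\Sigma^\theta).$$
Neither conjugation enlarges any entry. So we can turn $M$ into $MVnV^{\mathsf T}$ by changing the first and last layers of the stretch by
$$O(\|n\|e^{-\gamma'L}\log L). \tag{2}$$

*Factoring $M$.* Choose $P\in\mathcal O$ for the pair consisting of $V$ and the right singular frame of $M$. Then $|\wedge^j(MP)\mathbf e|\ge cs_1\cdots s_j$, where $s_j=s_j(M)$. Next choose $Q\in\mathcal O$ for the orthogonal factor in the QR decomposition of $MP$. The matrix $\tilde M=Q^{\mathsf T}MP$ satisfies $|\Delta_j(\tilde M)|\ge c^2s_1\cdots s_j$. Hence $\tilde M^\pm$ are bounded, and $|\tilde M^0_{jj}|$ is comparable to $s_j$.

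Write $\tilde M^-=n_1n_2$, with $n_1\in\mathcal N$ and $n_2$ the block diagonal part of $\tilde M^-$. Let $S$ be the diagonal matrix that equals, on each group, the largest singular value in that group. It commutes with block diagonal matrices, so
$$\tilde M=n_1SH,\qquad H=n_2S^{-1}\tilde M^0\tilde M^+ .$$
The matrix $H$ is block upper triangular, and the bound on the spread gives $\|H^{\pm1}\|\le Ce^{\varepsilon L}$.

*Choosing $n$.* Put $X=V^{\mathsf T}P$. The matrix $X^0X^+H^{-1}$ is block upper triangular, and it and its inverse have norm at most $Ce^{\varepsilon L}$. Apply Laplace expansion repeatedly along the last row of each diagonal block. This gives a permutation $\Pi$ of the columns within groups after which all leading minors are at least $e^{-C\varepsilon L}$ in absolute value.

The matrix $X'=XH^{-1}\Pi$ has those same leading minors. Therefore $n=(X')^-(X^-)^{-1}$ has norm at most $e^{C\varepsilon L}$. Moreover $nX=X'R$ for some $R\in\mathcal R$, and so
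$$Q^{\mathsf T}(MVnV^{\mathsf T})P=Q^{\mathsf T}MVX'R=\tilde MH^{-1}\Pi R=n_1\Pi SR\in\mathcal N\Pi\mathcal R .$$
If $(C+2)\varepsilon\le\gamma'$, the change (2) is $o(e^{-\varepsilon L})$. ∎

### 3.3 Ties need m inputs

**Theorem 3.5.** *There is $\varepsilon=\varepsilon(D,d)>0$ such that the following hold almost surely.*

*(a) If $d<m$, then for every cube $K$ and all large $L$, $\operatorname{spread}M_L(x)>\varepsilon L$ at every $x\in K$.*

*(b) If $d\ge m$, the inputs with $\operatorname{spread}M_L(x)\le\varepsilon L$ for infinitely many $L$ form a set of Hausdorff dimension at most $d-m$.*

*Proof.* It suffices to treat one cube. Let $\rho=e^{-\varepsilon L}$, and take a $\rho$-net of $K$ with $C\rho^{-d}$ points. Mark a net point if its layers lie within $L\rho$ of $Z_L$.

Almost surely, (1) and the conclusion of Lemma 3.1 hold for all large $L$. Lemma 3.4 then shows that every input with spread at most $\varepsilon L$ is within $\rho$ of a marked point. By Lemmas 2.2 and 3.3, the expected number of marked points is at most $CL^{3m}\rho^{m-d}$.

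If $d<m$ this is summable in $L$, which proves (a). Otherwise, for $s>d-m$, the sum of $\rho^s$ over all depths and marked points has finite expectation. This proves (b). ∎

## 4 Escaping the pathology

We now show that $m$ inputs suffice. Each input coordinate can be spent on making two directions exchange their growth rates at a depth of our choosing.

### 4.1 Schedules

Place one token in each of the positions $1,\dots,D$. During the time interval $[0,1]$, the token in position $j$ earns at rate $\lambda_j$. A *schedule with $m$ swaps* consists of times $\tau_1\le\dots\le\tau_m$ and positions $j_1,\dots,j_m$. At time $\tau_i$, the tokens in positions $j_i$ and $j_i+1$ change places. A token's *total* is what it has earned by time one.

Two tokens with equal totals must have been swapped with each other at least once. The next lemma shows that once is enough.

**Lemma 4.1.** *Let $\lambda'\in\mathbb R^k$ list the rates of $k$ consecutive positions. Let $\nu$ lie in the relative interior of the convex hull of the permutations of $\lambda'$. Some schedule with at most $k(k-1)/2$ swaps, all among these positions, gives their tokens the totals $\nu$. In particular, the totals can be made equal.*

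*Proof.* Let $h(v)=\max_\pi\langle\pi\lambda',v\rangle-\langle\nu,v\rangle$, the maximum being over permutations. This function is positively homogeneous, unchanged by adding a constant to all coordinates, and positive at nonconstant $v$. With $b=(1,\dots,k)$, it follows that
$$\Phi(a)=\int_0^1h(a+\tau b)\,d\tau$$
attains its minimum at some $a$.

At time $\tau$, arrange the tokens in decreasing order of the coordinates of $a+\tau b$. Each pair changes order at most once. Simultaneous changes can be written as adjacent swaps, one for each pair. At all other times, $\nabla h(a+\tau b)$ is the vector of current rates minus $\nu$. So $\nabla\Phi(a)=0$ says that the totals equal $\nu$. ∎

### 4.2 Realizing a schedule

A *monomial* matrix has exactly one nonzero entry in each row and column.

**Theorem 4.2.** *Fix a schedule with $m\le d$ swaps, a nonempty open set $U\subset\mathbb R^d$ and $\delta>0$. Except with negligible probability, some $x\in U$ satisfies*
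$$M_L(x)=n_-\,\Omega\,n_+ .$$
*Here $n_-$ and $n_+$ are lower and upper unitriangular with norms at most $e^{\delta L}$, and $\Omega$ is monomial. The logarithm of the absolute nonzero entry in row $j$ of $\Omega$ is within $\delta L$ of $L$ times the total of the token that finishes in position $j$.*

In particular, the numbers $L^{-1}\log s_j(M_L(x))$ are within $C\delta$ of the sorted totals.

*Proof.* The case $m=0$ is Lemma 2.1. Otherwise, moving the times slightly, assume $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=1$. Set
$$r=e^{-\sqrt{\log L}},\qquad T=e^{\log^2L},\qquad \ell=\lceil\log^3L\rceil .$$
Fix $x_0\in U$ and consider only inputs $x=x_0+r(z,0)$ with $z\in[-1,1]^m$. Let $S_j$ be the permutation matrix exchanging $j$ and $j+1$, so that $\Delta_j(S_j+te_je_j^{\mathsf T})=t$. Fix a small $\kappa>0$, and a $\delta_0\in(0,1]$ no larger than a third of any gap $\lambda_j-\lambda_{j+1}$.

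**Step 1: finding places to swap.** A *trial* is a run of $2\ell+1$ layers. Write its product as $AWB$, where $W$ is the middle layer. For each $i$, reserve $\lfloor\sqrt L\rfloor$ consecutive disjoint trials starting at layer $\lfloor\tau_iL\rfloor$. A trial for swap $i$ *succeeds* if, as functions of $z$ on the whole cube:

- $A^\pm$ and $B^\pm$ exist and have $C^1$ norms at most $\log L$;
- $\log|A^0_{jj}|$ and $\log|B^0_{jj}|$ are within $\delta_0\ell$ of $\ell\lambda_j$ for all $j$;
- the *junction* $J=r^{-1}A^+WB^-$ is within $\kappa$ of $S_{j_i}+z_ie_{j_i}e_{j_i}^{\mathsf T}$ in $C^1$.

We claim that success has probability at least $cr^{D^2}$. Apply (1), and Lemma 2.3 with $r^{-1/2}$ in place of $T$. With probability $1-o(1)$, every minor of $A$ and $B$ has logarithmic derivative $O(r^{1/2}\sqrt\ell\log L)=o(1)$ in $z$, throughout the cube. By Lemma 2.1, the first two conditions then hold with probability $1-o(1)$. Also, with probability bounded below, $A^+$ and $B^-$ lie in any prescribed $C^1$ neighborhood of $I$.

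The layer $W$ is independent of $A$ and $B$. Write each of its entries as $g(x_0+v)=\Gamma(v)g(x_0)+\tilde g(v)$, where $\Gamma$ is the covariance function. The process $\tilde g$ is independent of $g(x_0)$, vanishes at zero and has a non-degenerate gradient there. With probability at least $cr$, the value $g(x_0)/r$ is within a prescribed tolerance of its target. With probability at least $c$, the same is true of $\nabla\tilde g$ on the whole small cube. Multiplying over the $D^2$ entries proves the claim.

Trials are independent and $r^{D^2}=L^{-o(1)}$. So, except with negligible probability, every swap has a successful trial.

**Step 2: an approximate solution.** There are at most $L^{m/2}$ ways to choose one trial per swap. It therefore suffices to fix a choice, condition on its layers, assume that all $m$ trials succeed, and show that the rest of the construction fails with uniformly negligible probability.

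Call the products of the chosen trials $A_iW_{(i)}B_i$ and their junctions $J_i$. The map $\zeta(z)=(\Delta_{j_i}(J_i(z)))_{i\le m}$ is within $C\kappa$ of the identity in $C^1$. Hence $z\mapsto z-\zeta(z)$ is a contraction, with a fixed point $z^*$ satisfying
$$|z^*|_\infty\le C\kappa,\qquad |z-\zeta(z)-z^*|_\infty\le\tfrac12|z-z^*|_\infty . \tag{3}$$
The point $z^*$ depends only on the chosen trials. At $z^*$, all other layers are still independent standard Gaussian matrices. From now on we restrict to $|z-z^*|_\infty\le T^{-3}$.

**Step 3: including the other layers.** The middle layers cut the product as
$$M_L=G_mW_{(m)}G_{m-1}\cdots W_{(1)}G_0,\qquad G_i=B_{i+1}F_iA_i,$$
where $A_0=B_{m+1}=I$ and $F_i$ collects the layers between chosen trials. Drop the indices and put $H=B^+FA^-$. Whenever $H$ has nonzero leading minors,
$$G^-=B^-\cdot B^0H^-(B^0)^{-1},\qquad G^0=B^0H^0A^0,\qquad G^+=(A^0)^{-1}H^+A^0\cdot A^+ . \tag{4}$$

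Let $\varphi_j=\|\wedge^jF(z^*)\|$. At $z^*$, we have $\Delta_j(H)=\langle b,\wedge^jF\,a\rangle$, where $a$ and $b$ are decomposable vectors of length at least one, determined by the trials. The law of $F$ is invariant under orthogonal transformations on both sides. So $|\Delta_j(H)|/\varphi_j$ stochastically dominates $|\Delta_j(F)|/\varphi_j$. The latter is at least $(\|F^-\|\|F^+\|)^{-j}$ whenever the entries of $F^0$ decrease in absolute value. By Lemma 2.1, except with negligible probability,
$$|\Delta_j(H(z^*))|\ge\varphi_j/T,\qquad \log\varphi_j=(\tau_{i+1}-\tau_i)L(\lambda_1+\dots+\lambda_j)+O(L^{2/3}).$$

By Lemma 2.3 and (1), again except with negligible probability, $\wedge^jH$ varies by at most $L^CT^{-2}\varphi_j$ over our range of $z$. Throughout this range, therefore, $|\Delta_j(H)|\ge\varphi_j/(2T)$ and $\|\wedge^jH\|\le L^C\varphi_j$. In particular $\|H^\pm\|\le T^2$.

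Where a trial is present, the conjugations in (4) shrink off-diagonal entries by a factor $e^{-\delta_0\ell}$, which overwhelms $T^2$. Writing $\Sigma_i=G_i^0$ and $J_i'=r^{-1}G_i^+W_{(i)}G_{i-1}^-$, we obtain
$$M_L=r^m\,G_m^-\;\Sigma_mJ'_m\Sigma_{m-1}\cdots J'_1\Sigma_0\;G_0^+ . \tag{5}$$
All factors are continuous in $z$, and uniformly
$$J_i'=J_i+O(e^{-c\ell}),\qquad \|G_m^-\|,\|G_0^+\|\le T^2,\qquad \log|(\Sigma_i)_{jj}|=(\tau_{i+1}-\tau_i)L\lambda_j+o(L).$$

**Step 4: an exact solution.** We need two facts from linear algebra.

(i) Near $S_j$ there are bounded continuous maps $J\mapsto N^-(J),N^+(J)$, to lower and upper unitriangular matrices, such that $J=N^-wN^+$ whenever $\Delta_j(J)=0$, with $w$ a monomial matrix close to $S_j$. To see this, eliminate by blocks, treating $\{j,j+1\}$ as one block. When $\Delta_j=0$, that block has the form
$$\begin{pmatrix}0&p\\q&t\end{pmatrix}=\begin{pmatrix}1&0\\t/p&1\end{pmatrix}\begin{pmatrix}0&p\\q&0\end{pmatrix}.$$

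(ii) Let $X=u\Sigma v$, with $u$ upper and $v$ lower unitriangular, both bounded. Let $\Sigma$ be diagonal with $|\Sigma_{j+1,j+1}/\Sigma_{jj}|\le\eta$, for small $\eta$. Then $X^\pm=I+O(\eta)$ and $X^0=\Sigma(I+O(\eta))$. This holds because $\wedge^jX=\Delta_j(\Sigma)(\mathbf e\mathbf e^{\mathsf T}+O(\eta))$.

For $1\le i<m$, introduce a lower unitriangular $\alpha_i$, an upper unitriangular $\beta_i$ and a diagonal $\theta_i$, each within $e^{-\ell}$ of $I$. Set $\alpha_0=\beta_m=I$. Together with $z$, these unknowns range over a compact convex set. Put
$$\tilde J_i=\beta_iJ_i'\alpha_{i-1},\qquad N_i^\pm=N^\pm(\tilde J_i),\qquad X_i=(N_{i+1}^+)^{-1}\Sigma_i\theta_i(N_i^-)^{-1},$$
and consider the continuous map
$$z_i\mapsto z_i-\Delta_{j_i}(\tilde J_i),\quad \alpha_i\mapsto(X_i^-)^{-1},\quad \beta_i\mapsto(X_i^+)^{-1},\quad \theta_i\mapsto\Sigma_i\theta_i(X_i^0)^{-1}.$$
By (3), the new $z$ is within $T^{-3}/2+O(e^{-c\ell})\le T^{-3}$ of $z^*$. By (ii), the new matrices are $I+O(e^{-cL})$. Brouwer's theorem gives a fixed point.

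At the fixed point, $\Delta_{j_i}(\tilde J_i)=0$, so (i) gives $J_i'=\beta_i^{-1}N_i^-w_iN_i^+\alpha_{i-1}^{-1}$. Also $X_i=\alpha_i^{-1}\Sigma_i\beta_i^{-1}$, which says that
$$N_{i+1}^+\alpha_i^{-1}\Sigma_i\beta_i^{-1}N_i^-=\Sigma_i\theta_i .$$
Substituting into (5) gives $M_L=n_-\Omega n_+$, with
$$n_-=G_m^-\Sigma_mN_m^-\Sigma_m^{-1},\qquad n_+=\Sigma_0^{-1}N_1^+\Sigma_0G_0^+,$$
$$\Omega=r^m\,\Sigma_mw_m\,\Sigma_{m-1}\theta_{m-1}w_{m-1}\cdots\Sigma_1\theta_1w_1\,\Sigma_0 .$$
The outer factors have norm $O(T^2)$. Each nonzero entry of $\Omega$ multiplies the diagonal entries met by one token, up to a factor $e^{o(L)}$. ∎

### 4.3 The threshold is sharp

We return to the groups of Section 1.2, with $m=\sum_ak_a(k_a-1)/2$.

**Theorem 4.3.** *Almost surely, $\mathcal E$ is empty if $d<m$. If $d\ge m$, then almost surely*
$$\inf_{x\in U}\operatorname{spread}M_L(x)=o(L)$$
*for every nonempty open $U$, and $\mathcal E$ is a dense $G_\delta$ set of Hausdorff dimension $d-m$.*

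*Proof.* Theorem 3.5 gives the first claim and the upper bound on the dimension.

Let $d\ge m$. Applying Lemma 4.1 to each group gives a schedule with at most $m$ swaps whose totals are constant on groups. Each group's total is the average of its rates, so the groups keep their order. Theorem 4.2 and the Borel–Cantelli lemma, applied to countably many $U$ and $\delta$, give the displayed estimate. Each set
$$\bigcup_{L\ge n}\{x:\operatorname{spread}M_L(x)<L/n\}$$
is therefore open and dense. Their intersection is $\mathcal E$, which is dense by Baire's theorem.

Fixing the last $d-m$ coordinates leaves a network of the same kind with $m$ inputs. So on each such slice, these open sets are almost surely dense. Density can be tested at rational points, so this event is jointly measurable in the network and the slice. By Fubini's theorem, almost surely $\mathcal E$ meets almost every slice. Its projection to $\mathbb R^{d-m}$ then has full measure, which gives $\dim\mathcal E\ge d-m$. ∎

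With enough inputs, we can also list all spectra that have the typical determinant.

**Corollary 4.4.** *Let $d\ge D(D-1)/2$ and let $K$ be a cube. Almost surely, the following holds for every decreasing $\nu\in\mathbb R^D$ with $\sum\nu_j=\sum\lambda_j$. There are $x_L\in K$ with $L^{-1}\log s_j(M_L(x_L))\to\nu_j$ for all $j$ if and only if $\nu$ is a convex combination of permutations of $\lambda$.*

*Proof.* For sufficiency, apply Lemma 4.1 and Theorem 4.2 to a countable dense set of $\nu$, and use a diagonal argument.

For necessity, let $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\delta>0$. The proof of Lemma 2.1 gives an $n$ with $\mathbb E\log\|\wedge^jM_n\|<n(\Lambda_j+\delta)$. By monotone convergence, this remains true with a supremum over a small ball inside the expectation. Cover $K$ by finitely many such balls, and use submultiplicativity and the law of large numbers. This gives $\nu_1+\dots+\nu_j\le\Lambda_j$ for all $j$. For decreasing vectors with the given sum, these inequalities describe the convex hull. ∎

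## 5 Infinitely deep regression networks

Although exceptional inputs have measure zero, their effect on the function cannot be removed by discarding a null set. To take a limit, we insert new layers on the input side:
$$y_L(x)=W_1(x)\cdots W_L(x)f(x).$$
At each depth this has the same law as the network of Section 1.1.

Fix $x$. The sine of the angle between $y_L$ and $y_{L+1}$ is at most $(s_2/s_1)/|\langle v,v_1\rangle\langle v',v_1\rangle|$. Here $s_1,s_2$ and the top right singular vector $v_1$ belong to $W_1\cdots W_L$. The unit vectors $v,v'$ point along $f$ and $W_{L+1}f$, so each is uniform and independent of that product. By Lemma 2.1 and the Borel–Cantelli lemma, the line through $y_L(x)$ converges almost surely to a line $u(x)$, which is uniformly distributed. Thus $u$ is almost surely defined at almost every input.

**Theorem 5.1.** *Almost surely, for every nonempty open $U$, every linear hyperplane $\mathcal H\subset\mathbb R^D$ and every $\delta>0$, the line $u(x)$ is within angle $\delta$ of $\mathcal H$ on a subset of $U$ of positive measure. Consequently, no function equal to $u$ almost everywhere is continuous at any point.*

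*Proof.* By separability and rotation invariance, it suffices to treat one bounded $U$, one $\delta$ and $\mathcal H=e_1^\perp$.

Use the schedule that swaps the first two positions at time $2/3$. The token finishing second has a larger total than the token finishing first. By Theorem 4.2, with probability tending to one, $M=W_1\cdots W_L$ satisfies $|e_1^{\mathsf T}M|<e^{-cL}\|M\|$ on a nonempty open set $U_L\subset U$ determined by these layers.

We have $u(x)=M(x)u'(x)$, where $u'(x)$ is uniform and independent of the first $L$ layers. Given these layers, at each $x\in U_L$, the angle between $u(x)$ and $\mathcal H$ exceeds $\delta$ with probability at most $Ce^{-cL}/\delta$. Averaging over $U_L$, the same bound holds for the probability that this happens almost everywhere in $U_L$. Letting $L\to\infty$ proves the first claim.

For the second, take $\mathcal H$ orthogonal to the value at a supposed point of continuity. ∎

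## 6 Related work

#### Very deep Gaussian processes

After Duvenaud et al. (2014), the depth limit of compositions of GPs was studied by Dunlop et al. (2018). Kozdoba and Mannor (2026) found the sharp threshold for collapse with the squared-exp kernel, and Perlino et al. (2026) gave conditions against collapse on directed acyclic graphs. These results do not cover the multiplicative model.

#### Random products at one parameter value

Lemma 2.1 rests on the computation of Newman (1986). Hanin and Paouris (2021) give much finer estimates for Gaussian products, and Bednarski et al. (2025) prove gaps between singular values for non-stationary products with additive noise. Theorem 4.3 shows that gaps at each fixed parameter need not hold at all parameters at once. Theorem 3.5 identifies the gaps that do.

#### Exceptional parameters

Gorodetski and Kleptsyn (2021) study monotone one-parameter families of random $\mathrm{SL}(2,\mathbb R)$ products without uniform hyperbolicity. They show that the lower Lyapunov exponent vanishes on a dense $G_\delta$ set of Hausdorff dimension zero. Our case $D=2$, $d=1$ is the Gaussian analogue of their theorem, and a single swap is the cancellation that they describe. Goldsheid and Sodin (2024) treat matrix Schrödinger cocycles as functions of the energy. They show slow growth of the middle singular value on a residual set, and bound the size of the exceptional set.

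Both papers allow non-Gaussian laws and give information that we do not. To our knowledge, the threshold $\sum k_a(k_a-1)/2$, the dimension formula for several parameters and the realization of general schedules are new.

#### Perturbations and level crossings

Mixing Lyapunov exponents by exchanging directions goes back to Mañé and to Bochi and Viana (2005). Bochi and Bonatti (2012) obtain majorized spectra for periodic orbits, when the perturbation may use any number of parameters. Our problem is to count the parameters.

The rule of von Neumann and Wigner (1929) says that an exact $k$-fold eigenvalue of a real symmetric matrix costs $k(k-1)/2+(k-1)$ parameters. On the exponential scale, the freedom to choose the swap depths replaces the last $k-1$.

#### Tools

The paths in Lemma 4.1 are the coherent monotone paths of Billera and Sturmfels (1992). Lemma 2.3 is a relative of the derivative bounds for Gaussian polynomials in Kane (2011).

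## 7 Conclusions

For deep GP regression networks with smooth stationary entries, the collapse to one degree of freedom holds at almost every input, but not at all of them. The number of directions that survive at the best inputs grows like $\sqrt{2d}$, until it reaches the width. The same cancellations make the limiting output direction nowhere continuous.

Two questions remain. Our ties hold up to factors $e^{o(L)}$, and we have not determined the smallest attainable ratio. Also, for general $d<D(D-1)/2$, we do not know whether schedules with $d$ swaps account for every attainable spectrum with the typical determinant.
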